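\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\DeclarePairedDelimiter\ceil{\lceil}{\rceil}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{Private Variable-Length Coding with Short Keys:\\ Exact Worst-Case Leakage for Large Finite Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An encoder uses a shared key of size $M$ to describe useful data $Y$ without loss, and its message should reveal little about correlated private data $X$. Both alphabets are finite. The separation technique of Zamani, Oechtering and Skoglund permits $M<|\mathcal X|$ once the allowed leakage exceeds a threshold computed from $P_X$. We ask how far this threshold can be lowered.

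We show that a randomized encoder that does not observe $X$ can limit the leakage to $(1-\log M/\log|\mathcal X|)\,I(X;Y)$ for every source, and that this factor cannot be reduced. The result is proved for $M\le|\mathcal X|$ whenever $M\ge32$, or $|\mathcal X|\ge961$, or both are powers of one integer. Finitely many pairs remain open. Hence, for fixed $\epsilon<I(X;Y)$ and growing $|\mathcal X|$, the worst-case key size for leakage $\epsilon$ is $|\mathcal X|^{1-\epsilon/I(X;Y)+o(1)}$. For all $M<|\mathcal X|$ we also find the best threshold that can be computed from $P_X$ alone. Both thresholds are reached with messages of $\ceil{\log(M|\mathcal Y|)}$ bits.
\end{abstract}

\section{Introduction}
Let the random variable (RV) $Y$ be data that a user must recover exactly, and let $X$ be private data correlated with it. The encoder and the user share a uniform key $W$ with $M$ values. An adversary sees the message $\mathcal C$ but not the key, and the leakage is $I(\mathcal C;X)$. Without a key the leakage is at least $I(X;Y)$, while a key of size $|\mathcal X|$ can remove it completely. This paper concerns what can be guaranteed between these extremes.

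Perfect secrecy with a shared key goes back to \cite{shannon}, and source coding with a correlated secret to \cite{yamamoto}. In \cite{sbp}, zero leakage is obtained with key size $|\mathcal X|$ by combining a one-time pad with the Functional Representation Lemma (FRL). Other secrecy measures are compared in \cite{sp}, and the zero-leakage length bounds are sharpened in \cite{zero}. In \cite{rg}, perfectly private mechanisms are built from the vertices of a polytope. Ciphers that announce a list containing the data and encrypt the position in the list appear in \cite{calmon,sc}. If the list is filled with independent decoys, the leakage can be bounded by soft covering \cite{hayashi}. Such bounds depend on the tail of the information density and do not vanish at $M=|\mathcal X|$.

Our starting point is the separation technique of \cite{zos}; see also \cite{zs}. It writes $X=(X_1,X_2)$, sends $X_1$ in the clear and encrypts $X_2$. The key size is then $|\mathcal X_2|$ and the leakage is $H(X_1)$, however weakly $Y$ depends on $X$.

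We prove that a key of size $M$ can always hide the fraction $\log M/\log|\mathcal X|$ of $I(X;Y)$, and in the worst case no more. This holds for finite alphabets and randomized encoders, apart from finitely many pairs $(|\mathcal X|,M)$ that we leave open. Over many source symbols, time-sharing would give this fraction with $\log M$ key bits on average. Here it is obtained for a single symbol and a key of fixed size. We also show that the resulting key exponent is tight at every fixed value of $I(X;Y)$, and we find the best threshold that depends only on $P_X$.

The closest mathematical result is the entropy inequality of Bristiel and Caputo \cite[Theorem~1.1]{bc}; see \cite{gp} for $M=m-1$. In our terms, it says that if $Y$ is \emph{uniform} on $m$ symbols, then a uniformly random list of size $M$ hides at least the fraction $\log M/\log m$. For other distributions the same list can hide as little as $(M-1)/(m-1)$, as happens when $Y$ is concentrated on two symbols. Non-uniform distributions cannot be avoided here, because they arise when $\mathcal Y$ is reduced to $|\mathcal X|$ symbols. Our main step recovers the constant of \cite{bc} for every distribution, outside the exceptional pairs, by adapting the lists. The proof does not use \cite{bc}.

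\section{System Model and Problem Formulation}
The RVs $X$ and $Y$ have finite alphabets and positive marginals. The leakage matrix $V=P_{X|Y}$ has columns $V_y$, and $\log$ has base two. The key $W$ is uniform on $\mathbb Z_M$ and independent of $(X,Y)$. The encoder maps $Y$, $W$ and its own independent randomness to a word $\mathcal C$ of a prefix-free set. The code is lossless if $Y$ is almost surely a function of $(\mathcal C,W)$.

As in \cite{zos}, $\mathbb L^b(P_{XY},M,\epsilon)$ is the infimum of $\max_w\mathbb E[\text{length}(\mathcal C)\mid W=w]$ over lossless codes with $I(\mathcal C;X)\le\epsilon$. It is infinite if there is no such code. The leakage threshold and its worst-case relative value are
\begin{align}
\epsilon^*(P_{XY},M)&=\inf\{\epsilon:\mathbb L^b(P_{XY},M,\epsilon)<\infty\},\\
\Gamma(m,M)&=\sup_{\substack{P_{XY}:\,|\mathcal X|=m\\ I(X;Y)>0}}\frac{\epsilon^*(P_{XY},M)}{I(X;Y)}.
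\end{align}
For integers $m\ge2$ and $1\le M\le m$, we call $(m,M)$ \emph{regular} if at least one of the following holds:
\begin{enumerate}
\item[(i)] $m$ and $M$ are powers of the same integer (this includes $M=1$);
\item[(ii)] $M\ge32$;
\item[(iii)] $m\ge961$.
\end{enumerate}
Only finitely many pairs are not regular.

\begin{remark}\label{rem:model}
In \cite{zos} the encoder is written as a function of $(Y,W)$, but the constructions randomize and also use $X$. Our codes randomize but do not use $X$. Our converses hold even if the encoder observes $X$. They use only the fact that each codeword is compatible with at most $M$ values of $Y$, one for each key.
\end{remark}

\section{Main Results}
We first reduce code design to decomposing $P_Y$. For a distribution $q$ on $\mathcal Y$, let
\begin{equation*}
\Phi(q)=\sum_yq_yD(V_y\|Vq)=H(Vq)-\sum_yq_yH(V_y),
\end{equation*}
so that $\Phi(P_Y)=I(X;Y)$. Call $q$ \emph{$M$-sparse} if its support has at most $M$ symbols, and define
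\begin{equation}\label{eq:env}
\Phi_M(p)=\max\sum_u\lambda_u\Phi(q_u),
\end{equation}
where the maximum is over finite mixtures $p=\sum_u\lambda_uq_u$ of $M$-sparse distributions. It is attained because the convex hull of $\{(q,\Phi(q)):q\text{ is $M$-sparse}\}$ is compact. The function $\Phi_M$ is concave and nondecreasing in $M$. It satisfies $0\le\Phi_M\le\Phi$ and equals $\Phi$ on $M$-sparse distributions. By concavity, for $\kappa\ge0$,
\begin{equation}\label{eq:chain}
\begin{aligned}
&\Phi_M(q)\ge\kappa\Phi(q)\text{ for all $m$-sparse }q\\
&\qquad\Longrightarrow\ \Phi_M(p)\ge\kappa\Phi_m(p)\text{ for all }p.
\end{aligned}
\end{equation}

The first lemma is a list cipher in the sense of \cite{calmon,sc}.

\begin{lemma}\label{lem:code}
If $\epsilon\ge I(X;Y)-\Phi_M(P_Y)$, then
\begin{equation}\label{eq:len}
\mathbb L^b(P_{XY},M,\epsilon)\le\ceil{\log(M|\mathcal Y|)}.
\end{equation}
\end{lemma}
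\begin{proof}
Fix the $q_u$ of an optimal mixture in \eqref{eq:env} for $p=P_Y$. Choosing $\lambda\ge0$ is a linear program with $|\mathcal Y|$ equality constraints, so at most $|\mathcal Y|$ weights need to be positive.

Given $Y=y$, draw $U=u$ with probability $\lambda_uq_u(y)/P_Y(y)$. Let $N\in\mathbb Z_M$ be the position of $Y$ in the support of $q_U$. Send $(U,N+W\bmod M)$ with a fixed-length code. The decoder finds $N$ and then $Y$. The second component is independent of $(X,U)$, and $X-Y-U$ is a Markov chain. Hence the leakage is $I(X;U)=I(X;Y)-\sum_u\lambda_u\Phi(q_u)$.
\end{proof}

The second lemma is the vertex argument used in \cite{rg}.

\begin{lemma}\label{lem:rank}
If $m\ge\rank V$, then $\Phi_m=\Phi$.
\end{lemma}
\begin{proof}
The polytope $\{q\ge0:Vq=Vp\}$ consists of distributions and contains $p$. Its vertices are $(\rank V)$-sparse, and $\Phi$ is affine on it.
\end{proof}

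The next two lemmas bound the loss from shortening the lists further. The first of them separates $Y$, rather than $X$, into digits and decouples the digits as in the FRL. It then uses the averaging argument behind Han's inequality \cite{han}.

\begin{lemma}\label{lem:digits}
For integers $b\ge2$, $n\ge1$ and $0\le k\le n$, we have $\Phi_{b^k}\ge\frac kn\Phi_{b^n}$.
\end{lemma}
\begin{proof}
Let $q$ be $b^n$-sparse, and label its support by strings $(y_1,\dots,y_n)$ of base-$b$ digits. Let $Z_1,\dots,Z_n$ be independent random tables. For every prefix $y^{i-1}$, the table $Z_i$ holds a digit drawn from $q(\cdot\mid y^{i-1})$, or an arbitrary digit if the prefix has probability zero. Put $Y_i=Z_i(Y^{i-1})$, so that $Y\sim q$, and draw $X$ from $V_Y$.

Take $A\subseteq\{1,\dots,n\}$ with $|A|=k$. Given $Z_{A^c}$, the digits $Y_A$ determine $Y$ recursively. Thus the conditional laws of $Y$ given $Z_{A^c}$ are $b^k$-sparse, and
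\begin{align*}
\Phi_{b^k}(q)&\ge I(X;Y|Z_{A^c})=I(X;Z_A|Z_{A^c})\\
&=\sum_{i\in A}I(X;Z_i|Z^{i-1},Z_{A^c})\\
&\ge\sum_{i\in A}I(X;Z_i|Z^{i-1}).
\end{align*}
The last step uses the independence of the tables. The average of the last sum over $A$ is $\frac knI(X;Z^n)=\frac kn\Phi(q)$. Now apply \eqref{eq:chain}.
\end{proof}

General list sizes have no digit structure, so we remove one symbol at a time.

\begin{lemma}\label{lem:step}
For $n\ge33$, we have $\Phi_{n-1}\ge\frac{\log(n-1)}{\log n}\Phi_n$.
\end{lemma}
\begin{proof}
See Appendix~A.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $(m,M)$ be regular and let $\rank V\le m$, which holds in particular if $|\mathcal X|\le m$. Then \eqref{eq:len} holds for every
\begin{equation}\label{eq:main}
\epsilon\ge\Big(1-\frac{\log M}{\log m}\Big)I(X;Y).
\end{equation}
Moreover, for every regular pair,
\begin{equation}\label{eq:gamma}
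\Gamma(m,M)=1-\frac{\log M}{\log m}.
\end{equation}
\end{theorem}
\begin{proof}
We claim that for every $V$, whatever its rank,
\begin{equation}\label{eq:mono}
\Phi_M\ge\frac{\log M}{\log m}\,\Phi_m.
\end{equation}
In case (i) this is Lemma~\ref{lem:digits}. In case (ii) we apply Lemma~\ref{lem:step} for $n=M+1,\dots,m$, and the factors telescope. In case (iii) we may assume $2\le M\le31$. Let $M'$ be the least power of $M$ that is at least $32$. Then $M'\le31M\le m$. Case (i) applies to $(M',M)$ and case (ii) to $(m,M')$, and together they give \eqref{eq:mono}. The first statement now follows from Lemmas~\ref{lem:code} and~\ref{lem:rank}.

For the converse, let $X$ be a function of $Y$ that is uniform on $m$ symbols. Then $I(X;Y)=\log m$, while $H(X|\mathcal C)\le\log M$ by Remark~\ref{rem:model}.
\end{proof}

\begin{remark}
For pairs that are not regular, the converse and case (i) with base two still give
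\begin{equation*}
1-\frac{\log M}{\log m}\le\Gamma(m,M)\le1-\frac{\lfloor\log M\rfloor}{\ceil{\log m}}.
\end{equation*}
We conjecture that \eqref{eq:gamma} holds for these pairs too, but we have not proved it. It would suffice to extend Lemma~\ref{lem:step} to $3\le n\le32$.
\end{remark}

\begin{remark}
Inequality \eqref{eq:mono} also applies to input selection for discrete memoryless channels \cite{egger}. Let $C_M$ be the largest capacity obtainable with at most $M$ input letters of the channel $V$. Since $C_M=\max_p\Phi_M(p)$, we get $C_M\ge\frac{\log M}{\log m}C_m$ for regular pairs. The noiseless channel attains equality.
\end{remark}

The next theorem solves \eqref{eq:main} for the key size. Its converse shows that the exponent is tight for weakly correlated sources as well.

\begin{theorem}\label{thm:key}
Let $0\le\epsilon<I(X;Y)$ and $\theta=1-\epsilon/I(X;Y)$. Then \eqref{eq:len} holds with a key of $\ceil{\theta\ceil{\log|\mathcal X|}}$ bits. If $|\mathcal X|\ge961$, it also holds with $M=\ceil{|\mathcal X|^{\theta}}$.

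Conversely, for all $m\ge2$ and $0<J\le\log m$, there is a source with $|\mathcal X|=m$ and $I(X;Y)=J$ for which every lossless code with leakage at most $\epsilon$ has
\begin{equation}\label{eq:low}
M\ge\frac{J}{e\log m}\,m^{1-\epsilon/J}.
\end{equation}
\end{theorem}
\begin{proof}
The first part is Theorem~\ref{thm:main} with $m=2^{\ceil{\log|\mathcal X|}}$ and $m=|\mathcal X|$, respectively.

For \eqref{eq:low}, let $X$ be uniform on $m$ symbols, and let $E$ be an independent Bernoulli RV with mean $\delta=J/\log m$. Put $Y=X$ if $E=1$, and let $Y$ be an erasure symbol otherwise. Then $I(X;Y)=J$. Remark~\ref{rem:model} gives $H(X|\mathcal C,E=1)\le\log M$, so
\begin{equation*}
\epsilon\ge I(X;\mathcal C|E)-H(E)\ge\delta\log\frac mM-\delta\log\frac e\delta .
\end{equation*}
Since $2^{\epsilon/\delta}=m^{\epsilon/J}$, this rearranges to \eqref{eq:low}.
\end{proof}

\begin{example}
Take the source in the last proof with $m=2^{128}$ and $J=8$, and allow $\epsilon=4$ bits of leakage. Every separation has $H(X_1)\ge128-\log|\mathcal X_2|$, so the codes of \cite{zos} need at least $124$ key bits. By Theorem~\ref{thm:key}, $64$ key bits suffice and more than $58$ are necessary.
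\end{example}

\textbf{\emph{The best threshold that depends only on $P_X$: }}
The thresholds in \cite[Theorems~3 and~5]{zos} are computed from $P_X$, so we also find the best threshold of this kind. For $1\le M<|\mathcal X|$, let $\tau>0$ be such that the numbers $s_x=\min\{1,P_X(x)/\tau\}$ sum to $M$. Define
\begin{equation}
\epsilon_M(P_X)=\sum_xP_X(x)\log\frac1{s_x}.
\end{equation}
This is the K\"orner entropy of the complete $M$-uniform hypergraph, and the converse below is the usual argument for that quantity \cite{simonyi}. Our contribution is that the same value can be reached for every $Y$ without access to $X$.

\begin{theorem}\label{thm:px}
For every source and every $1\le M<|\mathcal X|$, \eqref{eq:len} holds for all $\epsilon\ge\epsilon_M(P_X)$. If $X$ is a function of $Y$, then $\epsilon^*(P_{XY},M)=\epsilon_M(P_X)$.
\end{theorem}
\begin{proof}
Let $A=\{x:P_X(x)>\tau\}$ and $a=|A|$. The mass of $P_X$ outside $A$ is $(M-a)\tau>0$. Consider the polytope of distributions $q$ on $\mathcal Y$ with
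\begin{equation*}
(Vq)_x=P_X(x)\ \ (x\in A),\qquad (Vq)_x\le\tau\ \ (x\notin A).
\end{equation*}
It contains $P_Y$. Each of its points satisfies
\begin{align*}
H(Vq)&\ge\sum_{x\in A}P_X(x)\log\frac1{P_X(x)}+(M-a)\tau\log\frac1\tau\\
&=H(X)-\epsilon_M(P_X).
\end{align*}
For any mixture representing $P_Y$, we have $I(X;Y)-\sum_u\lambda_u\Phi(q_u)=H(X)-\sum_u\lambda_uH(Vq_u)$. By Lemma~\ref{lem:code}, it therefore suffices to show that every vertex $q$ is $M$-sparse.

Let $S$ be the support of a vertex $q$. The active rows of $V$ and the normalization row, restricted to $S$, have rank $|S|$. At most $M-a$ of the constraints $(Vq)_x\le\tau$ are active. If fewer are active, there are at most $M$ rows in total. If exactly $M-a$ are active, then $Vq$ is supported on the $M$ active symbols, and so is $V_y$ for each $y\in S$. On $S$, the normalization row is then the sum of the $M$ active rows. In both cases $|S|\le M$.

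Now let $X$ be a function of $Y$, and take any lossless code. Let $b_x$ be the $P_{\mathcal C}$-probability of the support of $P_{\mathcal C|X=x}$. Then $D(P_{\mathcal C|X=x}\|P_{\mathcal C})\ge\log(1/b_x)$, and $\sum_xb_x\le M$ by Remark~\ref{rem:model}. Furthermore,
\begin{align*}
\sum_xP_X(x)\ln\frac{b_x}{s_x}&\le\sum_x\frac{P_X(x)}{s_x}(b_x-s_x)\\
&\le\tau\sum_x(b_x-s_x)\le0.
\end{align*}
Here we used that $P_X(x)/s_x=\tau$ outside $A$, while on $A$ this ratio exceeds $\tau$ and $b_x\le1=s_x$. Hence $I(\mathcal C;X)\ge\epsilon_M(P_X)$.
\end{proof}

\begin{remark}
Apply the converse to $Y=X$ and the message $(X_1,X_2+W)$. This gives $\epsilon_M(P_X)\le H(X_1)$ for every separation with $|\mathcal X_2|=M$. So, for finite $\mathcal Y$, Theorem~\ref{thm:px} covers every pair of key size and leakage in \cite[Theorems~3 and~5]{zos}. The length in \eqref{eq:len} is also smaller than the general cardinality bound given there, namely $\ceil{\log(|\mathcal X|(|\mathcal Y|-1)+1)}+\ceil{\log M}+2+H(X_1)$. We do not claim that \eqref{eq:len} is the optimal length for each source.
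\end{remark}

\textbf{\emph{Unknown private data: }}
With $|\mathcal Y|$ in place of $|\mathcal X|$, the encoder does not need to know $V$. The message may then be longer than in \eqref{eq:len}.

\begin{theorem}\label{thm:univ}
Let $(|\mathcal Y|,M)$ be regular and $\beta=1-\log M/\log|\mathcal Y|$. For every $P_Y$ there is one lossless code with key size $M$ that satisfies $I(\mathcal C;X)\le\beta I(X;Y)$ for every finite-valued $X$ jointly distributed with $Y$.
\end{theorem}
\begin{proof}
The kernels $P_{S|Y}$ that output a set $S\ni Y$ with $|S|\le M$ form a compact convex set. On it, $g_V=I(X;S)-\beta I(X;Y)$ is continuous and convex for each $V$. Its minimum is at most zero: apply Theorem~\ref{thm:main} with $m=|\mathcal Y|$ and let $S$ be the support of $q_U$.

A convex combination $\sum_tw_tg_{V^{(t)}}$ is again of the form $g_V$. The corresponding channel draws $t$ from $w$ independently of $Y$, and outputs $t$ together with the output of $V^{(t)}$. By the minimax theorem, any finitely many of the closed sets $\{g_V\le0\}$ therefore intersect. By compactness, all of them do. For a kernel in the intersection, send $S$ and the encrypted position of $Y$ in $S$.
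\end{proof}

\section*{Appendix A}
Information is measured in nats in this appendix. Fix $n\ge33$, and put $\kappa=\ln(n-1)/\ln n$ and $\eta=1-\kappa$. The assumption on $n$ gives
\begin{equation}\label{eq:const}
\eta\ln n\le\frac1{32},\qquad\kappa>0.991,\qquad\frac{1+\ln n}{n}<\frac17 .
\end{equation}
For a positive distribution $p$ on $\{1,\dots,n\}$ and $t\in[0,1]$, define
\begin{align*}
F_j(t)&=t\ln\frac t{p_j}-t+p_j,\\
G_j(t)&=(1-t)\ln\frac{1-t}{1-p_j}+t-p_j,
\end{align*}
and $K_j=G_j+\eta F_j$. These functions are convex, and their values and derivatives vanish at $p_j$. Hence they are nonnegative, decreasing on $[0,p_j]$ and increasing on $[p_j,1]$. Lemma~\ref{lem:step} rests on the following weighted inequality.

\begin{lemma}\label{lem:w}
For every positive $p$ there are weights $v_j\ge0$ with $\eta\sum_jv_j\ge1$ such that every distribution $r$ on $\{1,\dots,n\}$ satisfies
\begin{equation}\label{eq:w}
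\sum_jv_jK_j(r_j)\le\sum_jF_j(r_j).
\end{equation}
\end{lemma}

\textbf{\emph{Proof of Lemma~\ref{lem:w}:}}
Call $j$ \emph{light} if $p_j\le1/7$, and \emph{heavy} otherwise. We choose the weights so that \eqref{eq:w} is an equality at every point mass on a light symbol.

\emph{Step 1: the weights.} Write $L_j=-\ln p_j$ and $\ell_j=-\ln(1-p_j)$. Then
\begin{equation*}
K_j(0)=\ell_j-p_j+\eta p_j,\quad K_j(1)=\kappa(1-p_j)+\eta L_j.
\end{equation*}
For light $j$, the difference $d_j=K_j(1)-K_j(0)$ satisfies
\begin{equation*}
d_j=\kappa+\eta L_j-\ell_j>0.991-\ln\tfrac76>\tfrac56 .
\end{equation*}
Put $v_j=(L_j-T)/d_j$ for light $j$ and $v_j=0$ for heavy $j$, where $T$ solves
\begin{equation}\label{eq:T}
T=\sum_jv_jK_j(0).
\end{equation}
This equation is linear in $T$, and its unique solution is nonnegative. Thus $v_j\le\frac65L_j$.

Both $-s\ln s$ and $(-\ln(1-s)-s)/s^2$ increase on $(0,1/7]$, and their product at $s=1/7$ is $0.1538\ldots$. Hence $L_j(\ell_j-p_j)\le0.154\,p_j$ for light $j$. Also $\eta\sum_jp_jL_j\le\eta\ln n\le1/32$. It follows that $T\le\frac65(0.154+\frac1{32})<\ln7$, so $v_j>0$ for light $j$.

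For light $i$, let $T_i=\sum_{j\ne i}v_jK_j(0)$. The same estimates and $1-p_i\ge6/7$ give
\begin{equation}\label{eq:Ti}
0\le T_i\le\tfrac65\big(0.154(1-p_i)+\tfrac1{32}\big)<0.23(1-p_i).
\end{equation}
The definition of $v_i$ can be rewritten as
\begin{equation}\label{eq:dirac}
v_iK_i(1)=L_i-T_i.
\end{equation}
With $a_i=1-\eta v_i$, the bound $v_iK_i(1)\le L_i$ becomes
\begin{equation}\label{eq:a}
\kappa v_i(1-p_i)\le a_iL_i.
\end{equation}
In particular, $a_i>0$. Define $\psi_j=F_j-v_jK_j$, so that \eqref{eq:w} reads $\sum_j\psi_j(r_j)\ge0$. For heavy $j$ we have $\psi_j=F_j\ge0$, and for light $i$ we have $\psi_i=a_iF_i-v_iG_i$.

\emph{Step 2: the sign of one term.} Fix a light $i$ and let $t_i=(3+2p_i)/5$. Then
\begin{equation}\label{eq:G}
G_i(t_i)=\gamma(1-p_i),\quad\gamma=\tfrac35+\tfrac25\ln\tfrac25=0.2334\ldots
\end{equation}
Since $\gamma/\kappa<1/4$, \eqref{eq:a} gives $\psi_i(t_i)\ge a_ig(p_i)$, where
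\begin{equation*}
g(s)=t\ln\frac ts-t+s+\frac{\ln s}4,\qquad t=\frac{3+2s}5 .
\end{equation*}
For $s\le1/7$, the bound $\ln(t/s)\le t/s-1$ yields
\begin{equation*}
g'(s)=\frac25\ln\frac ts-\frac ts+1+\frac1{4s}\le\frac1s\Big(\frac14-\frac{9(1-s)}{25}\Big)<0.
\end{equation*}
Moreover, $g(\frac17)=\frac{23}{35}\ln\frac{23}5-\frac{18}{35}-\frac{\ln7}4=0.0020\ldots>0$. Therefore $\psi_i(t_i)>0$.

Now consider any $\phi=aF_i-bG_i$ with $a>0$, $b\in\mathbb R$ and $\phi(t_i)>0$. The expression $t(1-t)\phi''(t)=a(1-t)-bt$ is affine in $t$ and positive at zero. So $\phi$ is convex on $[0,t^*]$ and concave on $[t^*,1]$ for some $t^*\in(0,1]$. Since $\phi(p_i)=\phi'(p_i)=0$ and $\phi(t_i)>0$, we must have $t^*>p_i$. Thus $\phi\ge0$ on $[0,p_i]$, and on $[p_i,1]$ it first increases and then possibly decreases. Consequently,
\begin{equation}\label{eq:shape}
\begin{aligned}
\phi&\ge0&&\text{on }[0,t_i],\\
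\phi&\ge\min\{\phi(t_i),\phi(1)\}&&\text{on }[t_i,1].
\end{aligned}
\end{equation}
Taking $\phi=\psi_i$ shows that $\psi_i\ge0$ on $[0,t_i]$. In particular, every $\psi_j$ is nonnegative on $[0,3/5]$.

\emph{Step 3: proof of \eqref{eq:w}.} We may assume that some $\psi_i(r_i)$ is negative. By Step~2, $i$ is light and $r_i>t_i>3/5$. All other $r_j$ are then below $2/5$, so $\psi_j(r_j)\ge0$ for $j\ne i$. With $r'_j=\min\{r_j,p_j\}$, we obtain for $j\ne i$
\begin{equation*}
\psi_j(r_j)\ge\psi_j(r'_j)\ge F_j(r'_j)-v_jK_j(0).
\end{equation*}
Let $z=\sum_{j\ne i}r'_j\le1-r_i$. The log-sum inequality and the monotonicity of $G_i$ on $[p_i,1]$ give
\begin{equation*}
\sum_{j\ne i}F_j(r'_j)\ge G_i(1-z)\ge G_i(r_i).
\end{equation*}
Hence $\sum_j\psi_j(r_j)\ge\phi(r_i)-T_i$, where
\begin{equation*}
\phi=\psi_i+G_i=a_iF_i-(v_i-1)G_i .
\end{equation*}
By \eqref{eq:dirac}, $\phi(1)=L_i-v_iK_i(1)=T_i$. By Step~2, \eqref{eq:Ti} and \eqref{eq:G}, $\phi(t_i)>G_i(t_i)>T_i$. So \eqref{eq:shape} gives $\phi(r_i)\ge T_i$, which proves \eqref{eq:w}.

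\emph{Step 4: the sum of the weights.} For a function $f$ on $[0,1]$, let
\begin{equation*}
\Delta f=f(0)+\frac{f(1)-f(0)}n-f\Big(\frac1n\Big).
\end{equation*}
This vanishes on affine functions, so $\Delta F_j=\frac{\ln n}n$ and $\Delta G_j=\frac{n-1}n\eta\ln n$. Therefore
\begin{equation}\label{eq:delta}
\Delta\psi_j=\Big(\frac1n-\eta v_j\Big)\ln n .
\end{equation}
We claim that every $j$ satisfies
\begin{equation}\label{eq:each}
\Delta\psi_j\le\psi_j(0)-\frac{1-T}n .
\end{equation}
For light $j$, this holds because $\psi_j(1/n)\ge0$ and $\psi_j(1)-\psi_j(0)=L_j-1-v_jd_j=T-1$. For heavy $j$, we have $\Delta\psi_j=\frac{\ln n}n<p_j-\frac1n$ by \eqref{eq:const}, while $\psi_j(0)=p_j$ and $T\ge0$.

By \eqref{eq:T}, $\sum_j\psi_j(0)=1-T$. Summing \eqref{eq:each} therefore gives $\sum_j\Delta\psi_j\le0$. By \eqref{eq:delta}, this means $\eta\sum_jv_j\ge1$.\hfill$\square$

\textbf{\emph{Proof of Lemma~\ref{lem:step}:}}
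By \eqref{eq:chain}, it suffices to show $\Phi_{n-1}(p^0)\ge\kappa\Phi(p^0)$ when the support of $p^0$ has exactly $n$ symbols. Restrict $\mathcal Y$ to this support and fix $\delta>0$.

The nonnegative concave function $\Phi_{n-1}$ has a supporting hyperplane at the interior point $p^0$. Raising it by $\delta$ gives a vector $c$ with positive entries such that
\begin{equation*}
\langle c,q\rangle\ge\Phi_{n-1}(q)\ \text{ for all }q,\quad\langle c,p^0\rangle=\Phi_{n-1}(p^0)+\delta .
\end{equation*}
Let $\rho=\max_q\Phi(q)/\langle c,q\rangle$, attained at $p$. It is enough to prove $\kappa\rho\le1$, since then $\kappa\Phi(p^0)\le\Phi_{n-1}(p^0)+\delta$ and $\delta$ is arbitrary.

If $p$ has a zero entry, then $\Phi(p)=\Phi_{n-1}(p)$ and $\rho\le1$. Otherwise $p$ is an interior maximizer of $\Phi-\rho\langle c,\cdot\rangle$, so $D(V_j\|Vp)-\rho c_j$ does not depend on $j$. Its average under $p$ is zero, and hence
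\begin{equation}\label{eq:kkt}
I_j:=p_jD(V_j\|Vp)=\rho\,p_jc_j .
\end{equation}
Let $p^{(j)}$ be $p$ conditioned on avoiding $j$, and put $B_j=(1-p_j)D(Vp^{(j)}\|Vp)$. Draw $Y\sim p$ and $X\sim V_Y$, and let $r=P_{Y|X}(\cdot|X)$ be the random posterior. Since $\mathbb E r=p$, Bayes' rule gives $\mathbb EF_j(r_j)=I_j$ and $\mathbb EG_j(r_j)=B_j$. Taking expectations in \eqref{eq:w}, we get
\begin{equation*}
\sum_jv_j(B_j+\eta I_j)\le\sum_yI_y .
\end{equation*}
Because $\sum_jv_j\ge1/\eta$, some $j$ has $B_j+\eta I_j\le\eta\sum_yI_y$, that is, $B_j\le\eta\sum_{y\ne j}I_y$. For this $j$,
\begin{equation*}
(1-p_j)\Phi(p^{(j)})=\sum_{y\ne j}I_y-B_j\ge\kappa\sum_{y\ne j}I_y .
\end{equation*}
By \eqref{eq:kkt}, this says $\Phi(p^{(j)})\ge\kappa\rho\langle c,p^{(j)}\rangle$. On the other hand, $p^{(j)}$ is $(n-1)$-sparse, so $\Phi(p^{(j)})\le\langle c,p^{(j)}\rangle$. Thus $\kappa\rho\le1$.\hfill$\square$

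\end{document}
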